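# Gradient Flow over ReLU Networks Has No Efficient Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of deep learning studies gradient flow, with the expectation that a flow running for polynomial time can be reproduced by polynomially many steps of gradient descent. Elkabetz and Cohen confirmed this for a class of deep linear networks, and gave evidence that it extends to all homogeneous activations. We prove that, under standard complexity assumptions, it extends to no non-linear one, and that no other algorithm can take the place of gradient descent. At every depth, gradient flow from random near-zero initialization can carry out an exponentially long computation in polynomial time, so following it to inverse polynomial accuracy is PSPACE-hard. The gap also affects optimization. We construct whitened least-squares problems on which gradient flow over a ReLU network, with high probability over initialization, converges to a global minimum at an exponential rate, although finding an approximate minimum is NP-hard. Both results hold for every solution of the non-smooth flow, and all numbers in the data have polynomial size.

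## 1 Introduction

Gradient flow is a standard model for the training of neural networks, and many of the sharpest results on ReLU networks are stated for it (e.g. [4, 20, 24]). The flow is not an algorithm, however. A bound on its convergence time says something about computation only if the flow can be discretized at a comparable cost.

Elkabetz and Cohen [13] asked when this is possible. For smooth objectives they bounded the required step size in terms of the negative curvature around the trajectory. They showed that this curvature is mild for networks with homogeneous activations initialized near zero. For linear activation and whitened data, they then turned a gradient flow analysis into an efficient guarantee for gradient descent. For non-linear activations their curvature bounds hold on each region of constant activation pattern. They suggested a piecewise analysis, supported the expected conclusion by experiments, and left its proof open.

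We show that no general result of this kind is possible unless standard complexity classes collapse. The obstruction comes from the boundaries between regions. A flow can reach such a boundary in finite time and then slide along it, which enforces a linear relation among the weights *exactly*. A chain of these relations produces exponentially small quantities. Motion at unit speed on an exponentially small scale takes exponentially little time. We use this to build a clock and a memory inside a single neuron. The mechanism assembles itself from a random starting point and runs for exponentially many cycles in polynomial time.

### 1.1 Contributions

*(i)* For every depth, every non-linear homogeneous activation and essentially all widths, we prove that following gradient flow from random initialization is PSPACE-hard (Theorem 5). Assuming BPP ≠ PSPACE, the flow can be followed efficiently if and only if the activation is linear (Corollary 7).

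*(ii)* We prove that gradient flow over a ReLU network finds global minima of NP-hard training problems in polynomial time (Theorem 8 and Corollary 9). A continuous convergence guarantee can therefore fail to have any efficient discrete counterpart, even one that takes a different path.

To our knowledge, these are the first computational separations between gradient flow over neural networks and discrete algorithms.

### 1.2 Paper Organization

Section 2 fixes the setting. Section 3 constructs a piecewise linear function whose flow executes a given program. Section 4 embeds it in general networks, and Section 5 uses it to solve hard training problems. Section 6 discusses related work and Section 7 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries: Flows and Programs

We consider fully connected networks with depth $n\ge2$ and scalar output,
$$h_\theta(x)=W_n\,\sigma(W_{n-1}\cdots\sigma(W_1x)),\qquad W_l\in\mathbb R^{d_l\times d_{l-1}},\quad d_n=1 .$$
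Every positively homogeneous activation has the form $\sigma(z)=\mu z+\nu|z|$, and is non-linear when $\nu\neq0$. We take $\mu,\nu$ rational. ReLU is the case $\mu=\nu=\frac12$. The training loss is $f(\theta)=\frac1N\sum_{i=1}^N\ell(h_\theta(x_i),y_i)$, and all weights are trained.

As in [13], a *trajectory of gradient flow* is an absolutely continuous curve with $\dot\theta\in-\partial f(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. For the losses used here, trajectories exist for all time [9], though they need not be unique. Our results hold for all of them. We use the inclusion $\partial(f_1+f_2)\subseteq\partial f_1+\partial f_2$ and the chain rule for a smooth outer function [7]. We write $\operatorname{Sgn}(z)=\{\operatorname{sign}z\}$ for $z\ne0$, and $\operatorname{Sgn}(0)=[-1,1]$. The *height* of rational data is the largest absolute value of a numerator or denominator in it.

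**Definition 1.** A *program* is a pair $(P,k)$, where $k\ge2$ is written in unary and $P\in\mathbb Z^{S\times S}$. Every row of $P$ has $\ell_1$ norm $1$ or $3$, and the first row is $(1,0,\dots,0)$. Set
$$b^{(0)}=(1,\dots,1),\qquad b^{(l+1)}=\operatorname{sign}(Pb^{(l)}).$$
The *result* of the program is $b^*=b^{(2^k)}$.

The entries of $Pb^{(l)}$ are odd, so the signs are well defined. Since $b^*_1=1$, the result can be recovered from $\pm b^*$.

**Lemma 2.** *Let $\Phi$ be computable in polynomial space, with outputs of polynomial length. Given $x$, one can construct in polynomial time a program whose result contains $\Phi(x)$ in designated coordinates.*

*Proof.* The machine for $\Phi$ halts within $2^{k_1}$ steps for some polynomial $k_1$, and then stays in place. Encode its configurations as sign vectors, with the initial configuration encoded by all ones. One step is computed by a circuit of polynomial size. AND and OR are majorities of their two inputs and a constant, and coordinate $1$ supplies the constant. Insert identity gates so that the circuit is layered and has depth $2^{k_2}$. Identify its output layer with its input layer, let $P$ update all gates at once, and take $k=k_1+k_2$. ∎

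## 3 Piecewise Linear Flows Compute Exponentially Fast

Fix a program. Let $D=3S+2k+5$, let $M\ge\max\{40,D\}$ be an integer, and let $\kappa=M^{-6}$. Name the coordinates of $u\in\mathbb R^D$ as follows:
$$u=(u^\circ,v),\qquad u^\circ=(\xi,\ r,\ r_0,\dots,r_k,\ \psi_0,\dots,\psi_k,\ z,\ A,\ B),\qquad A,B,v\in\mathbb R^S .$$
We use two building blocks,
$$F(x;a_1,a_2,a_3)=\sum_{i=1}^3|x-\kappa a_i|,\qquad \Pi(x;a,a')=|x-\kappa a|+|x+\kappa a|-|x+\kappa a'| .$$
The *follower* $F$ pulls $x$ to $\kappa$ times the median of the $a_i$. The *latch* $\Pi$ has wells at $\pm\kappa a$. If the wells merge and then separate, $x$ ends up in the one selected by the sign of $a'$. In both blocks the force on $x$ is of order one, while the force on the other arguments is of order $\kappa$.

Define $g=g_{\rm drive}+g_{\rm clock}+g_{\rm memory}+g_{\rm output}$, where
$$
\begin{aligned}
g_{\rm drive}&=|\xi|/M+|r|/M^2,\\
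g_{\rm clock}&=|r_0-\kappa r|+F(\psi_0;\,M\xi-2r,\,-M\xi-2r,\,2r)+F(z;\,\psi_0-r_0,\,0,\,r_0)\\
&\quad+\sum_{l=1}^k\Big(|r_l-\kappa r_{l-1}|+F(\psi_l;\,2\psi_{l-1}-r_{l-1},\,-2\psi_{l-1}-r_{l-1},\,r_{l-1})\Big),\\
g_{\rm memory}&=\sum_{j=1}^S\Big(\Pi\big(A_j;\,r_k+\psi_k,\,(PB)_j+z\big)+\Pi\big(B_j;\,r_k-\psi_k,\,(PA)_j\big)\Big),\\
g_{\rm output}&=\sum_{j=1}^S\Big(\Pi(v_j;\,\psi_0+r_0,\,A_j)+2M|\xi|-|v_j-M\xi|-|v_j+M\xi|\Big).
\end{aligned}
$$
Expanding the blocks gives $g(u)=\sum_ic_i|\langle q_i,u\rangle|$, with at most $4D$ terms, and
$$\sum_i|c_i|\le\sum_i|c_i|\,\|q_i\|_1\le8M^2. \tag{1}$$

A *run* is an absolutely continuous curve $u(\tau)$, defined on an interval starting at $0$, such that for almost every $\tau$
$$\Big\|\dot u+\sum_ic_is_iq_i\Big\|_\infty\le\frac1{4M^2}\quad\text{for some } s_i\in\operatorname{Sgn}\langle q_i,u\rangle. \tag{2}$$
Thus a run is a gradient flow over $g$ subject to a small, arbitrary disturbance.

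**Proposition 3.** *The function $g$ satisfies $g(u)\ge-\|v\|_1$, with equality when $u^\circ=0$. Suppose that a run satisfies $\|u(0)\|_\infty\le U$ and $|\xi(0)|,|r(0)|\ge40U/M$ for some $U>0$. Then at every time $\tau\ge2M^2U$ in its domain,*
$$u^\circ(\tau)=0\qquad\text{and}\qquad\operatorname{sign}(r(0))\,b_j^*\,v_j(\tau)\ge\tau/2\quad\text{for all }j .$$

*Proof sketch (complete proof in Appendix A.1).* All followers lock onto their targets in a short time. From then on, $\psi_k/r_k$ is the $k$-fold iterate of a tent map applied to a slowly decreasing quantity, so it sweeps $2^k$ times between $1$ and $-1$. Each sweep opens the wells of one register and closes those of the other, which executes one step of the program. The output latches read the final state and are then released. ∎

## 4 Gradient Flow over Non-Linear Networks Is Hard to Follow

In this section the entries of $W_l$ are initialized independently from $\mathcal N(0,\alpha^2/d_{l-1})$. This is the usual fan-in scaling, multiplied by any $\alpha\in(0,1]$. Labels are $\pm1$, and $\ell(\hat y,y)=\ell_0(y\hat y)$ is the square, logistic or exponential loss, scaled so that $\ell_0'(0)=-1$. The depth, activation and loss are fixed, and polynomials may depend on them.

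**Definition 4.** Consider a randomized algorithm that receives a rational training set, numbers $\alpha,T,\epsilon$, and access to the digits of the random initialization. It *follows gradient flow efficiently* if:

* with probability at least $3/4$, it outputs a point within distance $\epsilon$ of $\theta(T)$ for some trajectory from that initialization; and
* its running time is polynomial in $N$, the number of weights, the height of the data, $T$, $1/\alpha$ and $1/\epsilon$.

The definition covers gradient descent with any efficiently computed step sizes and polynomially many bits of precision. It also covers higher order and event-driven integrators.

A narrow ReLU network may be inactive at initialization. To account for this, let $p_{\rm dead}=\sum_{l=1}^{n-1}2^{1-d_l}$ if $|\mu|=|\nu|$, and $p_{\rm dead}=0$ otherwise.

**Theorem 5.** *Let $\nu\ne0$. Given a program and integers $m,1/\delta$ in unary, one can construct in polynomial time an input dimension $d_0$, a training set of polynomial height, and a number $\bar T\le1$, with the following property.*

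*Take any hidden widths $2\le d_1,\dots,d_{n-1}\le m$ and any $\alpha\in(0,1]$. Put $T=\alpha^{2-n}\bar T$ and $\epsilon=\alpha/\sqrt{d_0}$. With probability at least $1-\delta-p_{\rm dead}$, the initialization determines $S$ entries of $W_1$ such that, on every trajectory:*

*(i) at time $T$ these entries have magnitude at least $2\epsilon$, and their vector of signs is $\pm b^*$;*

*(ii) $T\|\nabla^2f\|\le1$ at every point within distance $\epsilon$ of $\theta([0,T])$ around which the activation pattern is constant.*

*The entries can be located in polynomial time, with exponentially small probability of error.*

*Proof sketch (complete proof in Appendix A.2).* The inputs form tight clusters, with labels that take second differences of the network. Second differences cancel the contribution of every neuron that is linear on the cluster. With high probability there is a cluster that meets the kink of one first-layer neuron and of no other neuron. That neuron is captured by the cluster, and its weights perform a run. ∎

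Linear activation behaves differently.

**Proposition 6.** *With linear activation and square loss, gradient flow can be followed efficiently.*

*Proof sketch (complete proof in Appendix A.3).* The vector field is polynomial, so a Taylor method of high order makes exponentially small errors at polynomial cost. This is a standard argument (cf. [5]). ∎

**Corollary 7.** *Fix hidden widths of at least two, with $p_{\rm dead}\le\frac1{10}$. If the activation is non-linear and gradient flow can be followed efficiently, then $\mathrm{BPP}=\mathrm{PSPACE}$. Hence, if $\mathrm{BPP}\neq\mathrm{PSPACE}$, gradient flow over the square loss can be followed efficiently if and only if the activation is linear.*

*Proof.* Apply Lemma 2 to a PSPACE-complete problem, and Theorem 5 with $\delta=\frac1{20}$ and any inverse polynomial $\alpha$. Sample the initialization to the precision that the algorithm requests, run the algorithm, and read the designated signs. The answer is correct with probability at least $\frac34-\frac1{10}-\frac1{20}-o(1)>0.59$. Repetition amplifies this. ∎

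Part (ii) of Theorem 5 says that the curvature term in the bound of [13] is at most one on these instances. The difficulty lies in the number of regions. The clock passes through at least $2^{k-1}$ changes of activation pattern before time $T$, so a piecewise analysis would face exponentially many pieces.

## 5 Continuous Convergence Without Discrete Convergence

Theorem 5 concerns trajectories. It leaves open the possibility that whenever the flow minimizes the loss quickly, some algorithm does too, along another route. We rule this out in a setting like that of the positive result in [13]: scalar least-squares regression on whitened data, from random near-zero initialization. The smallest ReLU network suffices,
$$h_\theta(x)=a\max\{\langle w,x\rangle,0\},\qquad\theta=(a,w),\qquad\ell(\hat y,y)=\tfrac12(\hat y-y)^2 .$$

**Theorem 8.** *Suppose we are given a program, an integer $1/\delta$ in unary, and a matrix $E\in\{0,1\}^{Q\times S}$ with four ones in each row, where $Q\ge0$. In polynomial time one can construct a training set of polynomial height with $\frac1N\sum_ix_ix_i^\top=I$, a designated subvector $v\in\mathbb R^S$ of $w$, and polynomially bounded numbers $C$ and $1/\lambda$. If $Eb^*=0$, then the following hold.*

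*(i) Initialize all weights independently from $\mathcal N(0,\alpha^2)$, where $0<\alpha\le d_0^{-1/2}$. With probability at least $1-\delta$, every trajectory converges to a global minimum. Moreover, for one choice of sign and all $t\geq0$,*
$$f(\theta(t))-\min f\le C\alpha^{-2}e^{-t/6},\qquad\|a(t)v(t)\pm2b^*\|\le C\alpha^{-2}e^{-t/6}.$$

*(ii) Every $\theta$ with $f(\theta)\le\min f+\lambda$ satisfies $E\operatorname{sign}(v)=0$.*

*Proof sketch (complete proof in Appendix A.4).* Inputs come in opposite pairs, so the loss takes the form $f(0)+aG(w)+\frac14a^2\|w\|^2$ for a piecewise linear $G$ that contains $g$. Auxiliary coordinates make $a$ positive. The quadratic term only rescales $w$, so the direction of $w$ follows the flow of $G$. The computation then erases its workspace and leaves $w$ moving along a globally optimal ray. ∎

**Corollary 9.** *There is a family of whitened training sets on which gradient flow, with probability at least $0.99$, comes within $\epsilon$ of the global minimum in time $O(\log(N/\alpha\epsilon))$, while the following holds. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time $\operatorname{poly}(N,1/\epsilon)$ comes within $\epsilon$ of the global minimum on this family, even with inverse polynomial probability.*

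*Proof.* Positive one-in-three satisfiability is NP-complete [21]. Encode its variables by signs $b_2,b_3,\dots$, and let $b_1=1$. The clause on variables $i,j,l$ becomes $b_1+b_i+b_j+b_l=0$, and these equations are the rows of $E$. Exhaustive search takes polynomial space. By Lemma 2, there is a program with $Eb^*=0$ whenever the formula is satisfiable.

Let the family consist of the training sets that Theorem 8 produces from satisfiable formulas. The claim about the flow is part (i). By part (ii), any $\lambda$-optimal weights yield a satisfying assignment, up to a global sign. Assignments can be verified, so an algorithm as in the statement would place NP in RP. ∎

Taking $Q=0$ shows that the hardness in Section 4 is not confined to high accuracy. At logarithmic time, the predictions on the coordinate vectors of $v$ are close to $0$ or $2$, and they spell out $b^*$. Approximating these predictions to within $\frac12$ is therefore PSPACE-hard.

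## 6 Related Work

The closest work is [13]. Its theorems are unaffected by ours, which concern the extension it left open. Asymptotic links between subgradient methods and differential inclusions [9] give no efficient bound on the step size. Two other gaps between continuous and discrete training are known. The flow over ReLU networks can be non-unique [12, 20], and gradient descent with large steps leaves the flow at the edge of stability [8, 3]. The gap found here remains when all trajectories give the same answer and the step size is any inverse polynomial.

Training a single ReLU is known to be NP-hard [10, 16]. The new point in Corollary 9 is that gradient flow solves the hard instances. Discrete gradient methods can emulate other computations [1, 6], and the simplex method can solve NP problems during its execution [11]. The complexity of finding the points at which gradient descent stops is determined in [15]. In these works, a long computation requires correspondingly many iterations.

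For differential equations, Kawamura [18] proved PSPACE-completeness of Lipschitz initial value problems at exponentially small accuracy. Polynomial systems with trajectories of polynomial length stay within polynomial time [5]. The analog satisfiability solver of [14] saves time by letting its variables grow exponentially. Our flows have polynomially bounded norm, speed and duration, and start at random.

Several ingredients of the construction have earlier sources. Asarin and Maler [2] used shrinking scales to speed up systems with piecewise constant derivatives. Šíma and Orponen [22] drove a dissipative neural system with an exponential clock. Iterated tent maps are familiar from depth separation [23]. The latch is a piecewise linear version of Goto's parametron [17] and of the modulated wells of Keyes and Landauer [19]. Opposite pairs of inputs are used to simplify two-layer networks in [20].

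## 7 Conclusion

### 7.1 Summary

Over networks with a non-linear homogeneous activation, the running time of gradient flow does not measure computation. From random initialization the flow can execute arbitrary polynomial space computations, and over a ReLU network it can reach global minima that are NP-hard to approximate.

### 7.2 Discussion

Our initializations are random, but our training sets are designed, and we use exact linear relations among the inputs. The results are therefore consistent with the experiments in [13], and with translating particular gradient flow analyses. They show that such a translation must use something about the data beyond bounds on norms, time and curvature.

Two questions remain open. One is whether a small random perturbation of the inputs makes the flow efficient to follow. The other is whether the separation in Corollary 9, proved here for one hidden neuron, holds at every fixed width.

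## Appendix A: Deferred Proofs

Statements about derivatives hold almost everywhere. We repeatedly use the following fact: a non-negative absolutely continuous function whose derivative is at most $-c<0$ wherever the function is positive reaches zero and stays there.

### A.1 Proof of Proposition 3

We first describe a single latch.

**Lemma 10.** *Let $x,\rho,\vartheta$ be Lipschitz functions of time, with $\rho\ge0$, $|\dot\rho|\le\frac14$ and*
$$\dot x\in\operatorname{Sgn}(x+\vartheta)-\operatorname{Sgn}(x-\rho)-\operatorname{Sgn}(x+\rho)+[-\tfrac14,\tfrac14].$$
*Let $b\in\{\pm1\}$.*

*(a) Whenever $|x|>\rho$, the gap $|x|-\rho$ decreases at rate at least $\frac12$.*

*(b) Whenever $-b\vartheta<bx<\rho$, the gap $\rho-bx$ decreases at rate at least $\frac12$.*

*(c) If $x=b\rho$ at the start of an interval on which $\rho+b\vartheta>0$, then $x=b\rho$ throughout that interval.*

*Proof.* If $x>\rho$, then $\dot x\le1-1-1+\frac14$. The case $x<-\rho$ is symmetric, which gives (a).

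For the rest, assume by symmetry that $b=1$. If $-\vartheta<x<\rho$, then $\dot x\ge1+1-1-\frac14$, which gives (b).

In (c), part (a) gives $x\le\rho$. Suppose that $x<\rho$ at some time, and consider the last earlier time at which $x=\rho$. Just after it, $-\vartheta<x<\rho$ by continuity. By (b), the gap $\rho-x$ then decreases from zero, a contradiction. ∎

We call $\rho$ the *width* of the latch and $\vartheta$ its *input*.

**Step 1: Isolating the main forces.** Write $q_i=q_i^0+\kappa q_i^1$, where $q_i^0$ is obtained by setting $\kappa=0$. We have $\|q_i^1\|_1\le2M$, no $q_i^1$ involves $v$, and $|c_i|=1$ whenever $q_i^1\ne0$. Therefore
$$\kappa\sum_i|c_i|\,\|q_i^1\|_1\le8DM\kappa\le\tfrac14M^{-2}. \tag{3}$$

At $\kappa=0$, the $j$th summand of $g_{\rm output}$ equals $|v_j|+2M|\xi|-2\max\{|v_j|,M|\xi|\}$, which is at least $-|v_j|$. The other parts of $g$ sum to at least $M^{-2}\|u^\circ\|_1$. With (3), this gives $g\ge-\|v\|_1$. Equality at $u^\circ=0$ is immediate.

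Now consider a run. Rescaling space and time together, assume $U=1$. The terms of $g$ are permuted by $u\mapsto-u$ and by $\xi\mapsto-\xi$, so we may assume $r(0),\xi(0)>0$. By (2) and (3),
$$\Big\|\dot u+\sum_ic_is_iq_i^0\Big\|_\infty\le\tfrac12M^{-2},\qquad s_i\in\operatorname{Sgn}\langle q_i,u\rangle. \tag{4}$$
By (1), $\|\dot u\|_\infty\le9M^2$. Hence each quantity $\kappa\langle q_i^1,u\rangle$ has speed at most $\frac14$, and initial magnitude at most $\frac14$.

In particular, each $A_j$ and $B_j$ satisfies the hypothesis of Lemma 10. So does $v_j$ while $|v_j|<M\xi$, because the forces from $-|v_j\pm M\xi|$ then cancel.

**Step 2: The drive.** By (4), $|r|$ decreases at a rate between $\frac12M^{-2}$ and $\frac32M^{-2}$ while it is positive. Thus $r$ reaches zero at a time $\tau_r\le2M^2$ and stays there.

When $\xi>0$, up to the error in (4),
$$\dot\xi=-\frac1M-M\sum_j(2+s_j^--s_j^+),\qquad s_j^\pm\in\operatorname{Sgn}(v_j\pm M\xi).$$
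Each summand is non-negative, and vanishes if $|v_j|<M\xi$. The case $\xi<0$ is symmetric. So $\xi$ decreases at rate at least $1/(2M)$, reaches zero by time $2M$, and stays there. Up to time $2M$ we have $r\ge37/M$.

Define $\omega=M\xi/r$ on $[0,\tau_r)$. While $\xi>0$,
$$\frac{d}{d\tau}\log\omega\le-\frac1{2M}+\frac{3}{74M}<0 .$$
Thus $\omega$ decreases strictly from $\omega(0)\ge40$ to zero, and then remains zero.

As long as $\|v\|_\infty<M\xi$ and $\tau\le5$, we have $\dot\xi\ge-2/M$, so $M\xi\ge30$. On the same interval, Lemma 10(a) gives $\|v\|_\infty\le3$. By continuity, these bounds hold on all of $[0,5]$, and $\omega\ge30$ there.

**Step 3: The clock.** If a follower exceeds the median of its three targets, the sum of its three signs is at least one, and symmetrically below the median. The median moves at speed at most $\frac14$. So the distance to the median decreases at rate at least $\frac12$. The same holds for each $r_l$ and its single target.

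From time $3$ on, all these coordinates therefore equal their targets. By Lemma 10(a), from time $3$ on each $|A_j|$ and $|B_j|$ is at most its width.

Let $\Lambda(x)=\min\{2|x|-1,1\}$. Evaluating the medians on $[3,\tau_r)$ gives
$$r_l=\kappa^{l+1}r,\qquad\frac{\psi_0}{r_0}=\min\{\omega-2,2\},\qquad\frac{\psi_l}{r_l}=\Lambda\Big(\frac{\psi_{l-1}}{r_{l-1}}\Big),$$
$$z=\kappa^2r\min\{\max\{\omega-3,0\},1\}.$$
Put $\chi=\psi_k/r_k$ and $L=\kappa^{k+2}r$. If $\omega\ge3$ or $\omega\le1$, then $\chi=1$. On $[-1,1]$, the iterate $\Lambda^k$ has $2^k$ monotone branches, each onto $[-1,1]$. Hence, as $\omega$ falls from $3$ to $1$, the value $\chi$ makes exactly $2^k$ monotone sweeps between $1$ and $-1$.

The widths of the two registers are
$$\rho_A=L(1+\chi),\qquad\rho_B=L(1-\chi).$$
Both are at most $2L$, so
$$\kappa\|PA\|_\infty,\ \kappa\|PB\|_\infty\le6\kappa L<L. \tag{5}$$

From time $\tau_r$ on, $\xi=r=0$. The targets and widths then vanish one after another along the chain, so $u^\circ=0$.

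**Step 4: Reset.** From time $3$ until $\omega=3$, we have $B=0$ and $\rho_A=2L$, and the input of each $A_j$ is $\kappa z\ge0$. On $[3,5]$ this input equals $\kappa^3r$, which exceeds $2L$ because $k\ge2$. The gap $\rho_A-A_j$ is at most $4L<1$, so Lemma 10(b) gives $A=\rho_Ab^{(0)}$ at time $5$. By Lemma 10(c), this persists until $\omega=3$. Afterwards $z=0$.

**Step 5: One step per sweep.** Suppose that a sweep from $\chi=1$ to $\chi=-1$ begins with $A=\rho_Ab^{(l)}$. We claim that it ends with $B=\rho_Bb^{(l+1)}$.

While $\chi\ge0$ we have $\rho_A\ge L$, so (5) and Lemma 10(c) keep $A=\rho_Ab^{(l)}$. The input $\vartheta_j=\kappa(PA)_j$ of $B_j$ then satisfies $b_j^{(l+1)}\vartheta_j>0$. While $\chi\le0$ we have $\rho_B\ge L>|\vartheta_j|$. Thus $\rho_B+b_j^{(l+1)}\vartheta_j>0$ throughout the sweep.

At the start of the sweep, $B_j=\rho_B=0$. Lemma 10(c) now proves the claim.

Sweeps in the other direction are identical, with the registers exchanged. The number of sweeps is even, so $A=2Lb^*$ at the time $\tau_1$ when $\omega=1$. By (5) and Lemma 10(c), this persists on $[\tau_1,\tau_r)$.

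**Step 6: Output.** On $[3,\tau_r)$, the width of each $v_j$ is $\rho_v=\kappa^2r\,|\min\{\omega,4\}-1|$. Let $\tau_2\in(\tau_1,2M]$ be the time at which $\omega=\kappa^2/(1+\kappa^2)$. Then $\rho_v<M\xi$ on $[3,\tau_2)$, and $\rho_v>M\xi$ on $(\tau_2,\tau_r)$.

By Step 2 and Lemma 10(a), $|v_j|\le\rho_v$ at time $3$. By continuity, $v_j$ remains a latch and keeps this bound on $[3,\tau_2)$. At time $\tau_1$ we have $\rho_v=0$, so $v_j=0$. From then on its input is $2\kappa Lb_j^*$. Lemma 10(c) gives $v_j=b_j^*\rho_v$ on $[\tau_1,\tau_2]$.

Let $x=b_j^*v_j$, so that $x(\tau_2)>0$. After $\tau_2$ we have $b_j^*A_j\ge0$. As long as $x>0$, (4) therefore gives
$$\dot x\in1+\operatorname{Sgn}(x-M\xi)-\operatorname{Sgn}(x-\rho_v)+[-\tfrac14,\tfrac14].$$
Before $\tau_r$ the difference of signs is non-negative, because $\rho_v>M\xi$. From $\tau_r$ on, both signs equal one. Hence $x(\tau)\ge\frac34(\tau-2M)$, which is at least $\tau/2$ when $\tau\ge2M^2$. ∎

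### A.2 Proof of Theorem 5

Put $R=10Dm$ and $M=100R$. We choose three small parameters $\beta,\varsigma,\gamma$ in this order, each the reciprocal of a polynomially bounded integer. The letter $C$ denotes polynomial bounds that do not depend on $\varsigma$ or $\gamma$. The letter $C'$ denotes polynomial bounds that may depend on $1/\varsigma$, but not on $\gamma$. Neither depends on $\alpha$.

**Step 1: The data.** A *weighted point* $(x,\Omega)$ stands for the example $(|\Omega|x,\operatorname{sign}\Omega)$. By homogeneity, its loss is $\ell_0(\Omega h_\theta(x))$.

Take $J=6400/(\delta^2\varsigma)$ disjoint blocks of input coordinates. Each block consists of a coordinate $e_0$, a copy of $\mathbb R^D$, and a coordinate $e_\star$. Give half of the blocks the orientation $o=1$, and the others $o=-1$.

Add to the terms of $g$ one more, with $q_\star=e_\star$ and $c_\star=-(16M^2+1)$. For each block and each term $i$, including $\star$, take the weighted points
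$$(e_0+\varsigma q_i,\,-oc_i),\qquad(e_0-\varsigma q_i,\,-oc_i),\qquad(e_0,\,2oc_i).$$
Within each block,
$$\sum\Omega x=0. \tag{6}$$
Pad the inputs with zeros to dimension $d_0=\gamma^{-2}$. The padding serves only to reduce the initial scale of the first layer. Its weights neither move nor affect the loss, and we omit them below.

Write $W_1=\alpha\gamma Z$ and $W_l=\alpha V_l$ for $l\ge2$. Initially $Z$ has standard Gaussian entries. Let $H(Z,V;x)$ be the network with weights $(Z,V)$, so that $h_\theta=\alpha^n\gamma H$. In the time variable $t'=\alpha^{n-2}t/(\gamma N)$, every trajectory satisfies
$$\frac{dZ}{dt'}=\sum\phi\,\Omega\,\partial_ZH,\qquad\frac{dV}{dt'}=\gamma^2\sum\phi\,\Omega\,\partial_VH. \tag{7}$$
The sums run over the weighted points. For each point, $\phi=-\ell_0'(\Omega h_\theta(x))$, and $(\partial_ZH,\partial_VH)$ is some Clarke subgradient of $H(\cdot\,;x)$.

We consider $t'\le\bar t:=M^3/(\beta\varsigma)$, and set $\bar T=\gamma N\bar t$. This is at most one for small $\gamma$.

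**Step 2: Some block is good.** Fix a block, and let $w=(w_0,u,w_\star)$ be the part of the first row of $Z$ that lies in it. Let $\bar z$ be $Z(0)e_0$ with its first entry replaced by zero. The *reference pass* feeds $\bar z$, as the first-layer preactivation, through the weights $V(0)$. Let $\zeta$ be the derivative of its output with respect to the output of the first neuron.

Call the block *good* if at initialization:

* **(G1)** All hidden preactivations in the reference pass, except that of the first neuron, have magnitude at least $\beta$, and $o\nu\zeta\ge\beta$.
* **(G2)** All entries of $Z$ in the block's columns other than $e_0$ have magnitude at most $R$, and $|\xi|,|r|,|w_\star|\ge1$.
* **(G3)** $|w_0|\le\varsigma/2$.

Given $V(0)$, these events are independent, both within a block and across blocks. Event (G2) has probability at least $0.03$, and (G3) at least $\varsigma/3$.

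To treat (G1), let $h_l$ be the output of layer $l$ in the reference pass. Let $p_l$ be its derivative with respect to the output of the first neuron, so that $\|p_1\|=1$. Given the earlier layers, each entry of $V_lh_{l-1}$ is a centered Gaussian with standard deviation at least $\|h_{l-1}\|/\sqrt m$. The analogous statement holds for $V_lp_{l-1}$.

Put $\upsilon=\delta/(8nm)$. Except with probability $\delta/4$, all these entries, and all non-zero entries of $\bar z$, have magnitude at least $\upsilon$ times their standard deviation. Except with probability $p_{\rm dead}$, every hidden layer has a neuron with non-zero preactivation and non-zero slope. On both events, each layer shrinks $\|h_l\|$ and $\|p_l\|$ by at most a factor $O(\sqrt m/\upsilon)$.

Choose $\beta$ to be a small constant multiple of $(\upsilon/\sqrt m)^n$. Then (G1), with $|\nu\zeta|$ in place of $o\nu\zeta$, has probability at least $1-p_{\rm dead}-\delta/4$. Consequently, with probability at least $1-p_{\rm dead}-\delta/2$ over $V(0)$, its conditional probability is at least $\delta/4$. In that case (G1) has conditional probability at least $\delta/8$ for one of the two orientations.

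Each of the $J/2$ blocks with that orientation is then good, independently, with probability at least $\delta\varsigma/800$. So some block is good, except with probability $\delta/4$. By Markov's inequality, $\|V(0)\|\le C$ and $\|Z(0)\|\le C'$, except with a further probability $\delta/4$.

We work on these events and fix the first good block.

**Step 3: The upper layers barely move.** As long as $\|V-V(0)\|\le1$ and all $|\phi-1|\le1$, equation (7) gives $\|dZ/dt'\|\le C'$. Hence $\|Z\|\le C'$, and therefore
$$|\Omega h_\theta(x)|\le C'\gamma,\qquad|\phi-1|\le C'\gamma,\qquad\|V-V(0)\|\le C'\gamma^2. \tag{8}$$
For small $\gamma$, continuity extends these bounds to all of $[0,\bar t\,]$.

**Step 4: The first neuron is captured.** Consider the maximal initial subinterval of $[0,\bar t\,]$ on which every hidden neuron other than the first has its reference sign at all points of the good block. For small $\varsigma$ it has positive length, by (G1)–(G3).

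On this interval, $H(\cdot\,;x)$ is locally the sum of $\zeta(V)\sigma(\langle w,x\rangle)$ and a linear combination of the other first-layer preactivations. The coefficients depend on $V$ but not on the point $x$. Only points of the block exert a force on its columns.

By (6) and (8), the other rows of $Z$ move at speed at most $C'\gamma$ in these columns. Equation (6) also cancels the linear part $\mu z$ of the activation in the first row. Put $\Gamma=o\nu\zeta\in[\beta,C]$. Then
$$\frac{dw}{dt'}=-\Gamma\sum_ic_i\Big[(s_i^++s_i^--2s_i^0)\,e_0+\varsigma(s_i^+-s_i^-)\,q_i\Big]+O(C'\gamma), \tag{9}$$
where the sum includes $\star$, and
$$s_i^\pm\in\operatorname{Sgn}(w_0\pm\varsigma\langle q_i,w\rangle),\qquad s_i^0\in\operatorname{Sgn}(w_0).$$

Suppose that $|w_0|<\varsigma|w_\star|$, as holds initially. Then $s_\star^\pm=\pm\operatorname{sign}w_\star$, so $|w_\star|$ increases. If $w_0\ne0$, then (1) and (9) give
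$$\frac{d|w_0|}{dt'}\le-2\Gamma(16M^2+1)+4\Gamma\cdot8M^2+C'\gamma\le-\Gamma .$$
So the inequality $|w_0|<\varsigma|w_\star|$ persists, and $w_0=0$ from some time $t_0'\le\varsigma/(2\Gamma)$ on.

By (9), the vector $(u,w_\star)$ has speed at most $C\varsigma$. It therefore has norm at most $C$ up to time $\bar t$. It follows that every preactivation, at every point of the block, differs from its reference value by at most $C\varsigma+C'\gamma$. Choose $\varsigma$, and then $\gamma$, so that this is below $\beta/2$. The interval under consideration is then all of $[0,\bar t\,]$.

**Step 5: The neuron performs a run.** By time $t_0'$, the vector $u$ has moved by at most $C\varsigma^2\le\frac12$. So it satisfies the initial conditions of Proposition 3 with $U=R+\frac12$.

From then on $w_0=0$, so $(s_i^+-s_i^-)/2\in\operatorname{Sgn}\langle q_i,u\rangle$ for every term of $g$. In the time variable $\tau=2\Gamma\varsigma(t'-t_0')$, equation (9) implies (2) once $\gamma$ is small enough.

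At $t'=\bar t$ we have $\tau\ge M^3\ge2M^2U$. Proposition 3 shows that $v$ has signs $\pm b^*$ and entries of magnitude at least $2$. Multiplying by $\alpha\gamma=\epsilon$ gives (i).

Within distance $\epsilon$ of the trajectory, the weights that affect the loss have norm at most $C'\alpha$, and all $|\Omega h_\theta(x)|$ are at most one. For a fixed activation pattern, $h_\theta(x)$ is multilinear of degree $n$ in the weights. Hence $\|\nabla^2f\|\le C'\alpha^{n-2}$, and $T\|\nabla^2f\|\le C'\gamma\le1$. This gives (ii).

Finally, each condition in (G1)–(G3) compares a conditionally centered Gaussian variable, or its magnitude, with a threshold that is at least inverse polynomial. The chance of falling within $2^{-j}$ of the threshold is at most $C'2^{-j}$. So polynomially many digits of the initialization identify the first good block, with exponentially small probability of error. ∎

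### A.3 Proof of Proposition 6

With probability at least $3/4$, the norm of $\theta(0)$ is polynomially bounded. Since $\int_0^T\|\dot\theta\|^2\le f(\theta(0))$, the trajectory stays in the ball of radius $R=\|\theta(0)\|+\sqrt{Tf(\theta(0))}$.

The field $-\nabla f$ is a polynomial of degree at most $2n-1$. Let $K\ge1$ be a polynomial bound on the field and its derivative over the complex ball of radius $R+2$. From any point within distance one of the trajectory, the solution extends holomorphically to complex times $|t|<1/K$, and moves by at most one. By Cauchy's estimate, its Taylor polynomial of degree $j$ has error at most $2^{-j}$ at times up to $1/(2K)$.

The Taylor coefficients are computed recursively by power series arithmetic, in time polynomial in $j$. Take $\lceil2KT\rceil$ such steps, rounding to accuracy $2^{-j}$ after each. By Grönwall's inequality, errors are amplified by at most $e^{KT}$. So $j=O(1+KT+\log(1/\epsilon))$ suffices. ∎

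### A.4 Proof of Theorem 8

Put
$$R=\frac{10(D+1)}{\delta},\qquad M=160R^2,\qquad K=100M^4,\qquad\lambda=\frac1{4M^2(Q+1)} .$$
Let $d_0=D+K$, write $w=(u,p)$ with $p\in\mathbb R^K$, and define
$$G(w)=g(u)+\lambda\|Ev\|_1-\sum_{j=1}^K(|p_j|+2p_j).$$
By (1), the first two summands together are $9M^2$-Lipschitz with respect to $\|u\|_\infty$, and $9M^2\le\sqrt K$. Hence $G$ is $4\sqrt K$-Lipschitz in the Euclidean norm. Below, $C$ denotes polynomial bounds that do not depend on $\alpha$.

**Step 1: The data.** We build a list of integer vectors. Each vector $q$ in the list contributes the two inputs $\pm q$, and $N$ denotes the final number of examples.

* Write each term of $g+\lambda\|Ev\|_1$ as $c|\langle q,w\rangle|$, rescaled by $\kappa$ where needed so that $q$ is integral. Give both inputs $\pm q$ the label $-Nc$.
* For each coordinate vector $e$ of $p$, give $e$ the label $3N$ and $-e$ the label $-N$.

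All further inputs have label zero. Let $\Sigma=\sum qq^\top$ over the list so far. For $i<j$, append $|\Sigma_{ij}|$ copies of $e_i-\operatorname{sign}(\Sigma_{ij})e_j$. This makes the sum diagonal.

Choose an integer $J$ that exceeds every diagonal entry, and exceeds the length of the list by at least $4d_0$. By the four-square theorem, at most four integer multiples of each $e_i$ bring the sum to $JI$. Append zero vectors until the list has length $J$. All numbers involved are polynomially bounded.

Now $N=2J$, and the data are whitened. Since $\sigma(z)+\sigma(-z)=|z|$ and $\sigma(z)^2+\sigma(-z)^2=z^2$,
$$f(a,w)=f(0)+aG(w)+\tfrac14a^2\|w\|^2 .$$
For $w\ne0$, put $\varphi=-G(w)/\|w\|$ and $\pi=a\|w\|$. Then
$$f=f(0)+(\varphi-\pi/2)^2-\varphi^2. \tag{10}$$

**Step 2: Global and approximate minima.** Let $\varphi_*=\sqrt{S+9K}$. By Proposition 3,
$$-G(w)\le\|v\|_1+3\|p\|_1-\lambda\|Ev\|_1\le\varphi_*\|w\|. \tag{11}$$
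In the other direction, $G(w)\le\sqrt K\|u\|+\|p\|_1\le\sqrt{2K}\|w\|$. Since $Eb^*=0$, equality holds in (11) at the two points
$$w^*:\qquad u^\circ=0,\quad v=\pm b^*,\quad p=(3,\dots,3).$$
Hence $\min f=f(0)-\varphi_*^2$.

Suppose that $f(\theta)\le\min f+\lambda$. By (10), $\varphi^2\ge\varphi_*^2-\lambda>2K$, so $\varphi>0$. Rescale $w$ to have norm $\varphi_*$. Then $-G(w)\ge\varphi_*^2-\lambda$.

Let $\bar w=(0,\operatorname{sign}v,3\operatorname{sign}p)$, with the sign of zero taken to be $1$. This vector also has norm $\varphi_*$, so
$$\|v\|_1+3\|p\|_1=\langle\bar w,w\rangle=\varphi_*^2-\tfrac12\|w-\bar w\|^2 .$$
Now (11) gives $\frac12\|v-\operatorname{sign}v\|^2+\lambda\|Ev\|_1\le\lambda$. Each entry of $E\operatorname{sign}v$ is thus at most $1+2\sqrt{2\lambda}<2$ in magnitude. These entries are even integers, so they vanish. This proves (ii).

**Step 3: The output weight becomes non-negative.** Every trajectory satisfies
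$$\dot a=-G(w)-\tfrac12a\|w\|^2,\qquad\dot w=-aY-\tfrac12a^2w,\qquad Y\in\partial G(w). \tag{12}$$
The vector $Y$ is obtained by choosing an element of $\operatorname{Sgn}$ for each absolute value in $G$. It follows that $\langle Y,w\rangle=G(w)$, and hence that $a^2-\|w\|^2$ is constant. It also follows that $\frac d{dt}G(w)=\langle Y,\dot w\rangle$, because the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

By Chebyshev's inequality and the bound on the Gaussian density, with probability at least $1-\delta$ the initialization satisfies
$$|a|,\|u\|_\infty\le\alpha R,\qquad|\xi|,|r|\ge\frac\alpha R,\qquad\sum_j(|p_j|+2p_j)\ge\frac{\alpha K}2,\qquad\|w\|^2\le2\alpha^2K .$$
In particular, $-G(w(0))\ge\alpha K/3$.

If $a(0)\ge0$, set $t_0=0$. Otherwise, as long as $a\le0$ and $-G\ge\alpha K/4$, we have $\dot a\ge\alpha K/4$. This phase lasts for time at most $4R/K$. During it, $|a|$ and $\|w\|$ decrease, and $\|\dot w\|\le5\alpha R\sqrt K$. So $w$ moves by at most $20\alpha R^2/\sqrt K\le\alpha/(2R)$, and $G$ changes by at most $80\alpha R^2<\alpha K/12$. The phase therefore ends with $a=0$, at a time $t_0\le1$.

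In both cases, using $\alpha^2K\le1$, at time $t_0$ we have
$$a\ge0,\qquad\|w\|\ge\alpha,\qquad\varphi\ge1,\qquad\pi\le1 .$$
Moreover, $u(t_0)$ satisfies the initial conditions of Proposition 3 with $U=2\alpha R$.

**Step 4: Escape from the origin.** Let $\Delta=\varphi-\pi/2$. From (12),
$$\dot a=\|w\|\Delta,\qquad\tfrac d{dt}\|w\|=a\Delta,\qquad\dot\pi=(a^2+\|w\|^2)\Delta,\qquad\dot\varphi=\frac a{\|w\|}\big(\|Y\|^2-\varphi^2\big).$$
By Cauchy–Schwarz, $\|Y\|\ge|\varphi|$. While $a\ge0$, the value $\varphi$ is thus non-decreasing, and $\dot\Delta\ge-\frac12(a^2+\|w\|^2)\Delta$, so $\Delta$ stays positive. Consequently $a>0$ for all $t>t_0$, and $a,\|w\|,\pi,\varphi$ are all non-decreasing.

While $\pi\le1$, we have $\Delta\ge\frac12$ and $\dot\pi\ge\frac14(\pi+\alpha^2)$. So $\pi\ge1$ from some time $t_1\le1+4\ln(2/\alpha^2)$ on. Conservation gives $\|w\|^2\le a^2+2$, and hence $a^2\ge\frac13$ for $t\ge t_1$.

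**Step 5: The direction converges.** Define
$$\Theta(t)=\exp\Big(\tfrac12\int_{t_0}^ta^2\Big),\qquad\tilde w=\Theta w,\qquad\tau=\int_{t_0}^ta\Theta .$$
For $t\ge t_1+1$ we have $\tau\ge\frac13e^{(t-t_1)/6}$. The set $\partial G$ is invariant under positive scaling, so (12) gives
$$\frac{d\tilde w}{d\tau}\in-\partial G(\tilde w).$$

The force from $\lambda\|Ev\|_1$ is at most $\lambda Q\le\frac14M^{-2}$ in each coordinate. Thus $\tilde u$ is a run. Put $b=\operatorname{sign}(r(t_0))\,b^*$. By Proposition 3, for all $\tau\ge2M^2U$ we have $\tilde u^\circ=0$ and $\operatorname{sign}\tilde v=b$.

At those times, $d\tilde v/d\tau=b-\lambda E^\top s$, with $s\in\operatorname{Sgn}(E\tilde v)$ entrywise. Since $Eb=0$,
$$\frac d{d\tau}\,\tfrac12\|\tilde v-\tau b\|^2=-\lambda\|E\tilde v\|_1\le0 .$$
Each $\tilde p_j$ increases at a rate between $1$ and $3$, and at rate exactly $3$ once it is positive.

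Take the point $w^*$ with $v=b$. We have shown that $\|\tilde w-\tau w^*\|\le C$ for all $\tau$. Therefore, for $t\ge t_1$,
$$\Big\|\frac w{\|w\|}-\frac{w^*}{\varphi_*}\Big\|\le Ce^{-(t-t_1)/6},\qquad0\le\varphi_*-\varphi\le Ce^{-(t-t_1)/6}. \tag{13}$$

**Step 6: The loss converges.** Let $X=\varphi_*-\pi/2$, so that $X\ge\Delta>0$. For $t\ge t_1$ we have $a^2+\|w\|^2\ge2\pi\ge2$. Hence
$$\dot X\le-\Delta=-X+(\varphi_*-\varphi).$$
By (13), $X\le Ce^{-(t-t_1)/6}$. Combining this with (10) and (13) gives
$$f(\theta(t))-\min f\le Ce^{-(t-t_1)/6},\qquad\|aw-2w^*\|\le Ce^{-(t-t_1)/6}.$$
Both quantities are at most $C$ before time $t_1$, so the bounds hold for all $t\ge0$. Since $e^{t_1/6}\le C\alpha^{-2}$, the estimates in (i) follow.

Finally, $aw$ converges to $2w^*\ne0$, the weight $a$ is positive, and $a^2-\|w\|^2$ is constant. So $\theta(t)$ converges, and its limit is a global minimum. ∎
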